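\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\load}{load}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{Near-Popular Matchings in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Three-dimensional instances with complete cyclic preferences can lack both stable and popular matchings. We prove that with $n$ agents per class, they always admit a matching of unpopularity factor at most $3\log_2 n+5$. Complete lists in one class suffice. For arbitrary cyclic lists, and for arbitrary strict preferences over triples, we obtain the factor $9\sqrt n$. In all these cases, no alternative to our matching is preferred by more than five sixths of the agents. The results rest on a sharp structural theorem: deleting at most half of the agents of one prescribed class, and nobody else, suffices to make a stable matching exist. Its proof uses a fixed point and does not give a polynomial-time algorithm.
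\end{abstract}

\section{Introduction}

In a two-sided market with strict preferences, some matching is immune to every blocking pair~\cite{GS62}, and the same matching survives every majority vote~\cite{Gar75}. Both guarantees are lost once a third side joins the market. In this work we show that a quantitative form of the second one remains true. With complete cyclic preferences, there is always a matching that no rival defeats by more than a logarithmic ratio of votes. This is the order of magnitude that can be guaranteed for pairs of roommates~\cite{HK13}.

\subsection{Problem Setting}

A \emph{three-dimensional (3D) instance} has three classes of agents $A$, $B$, and $C$, who are to be grouped into disjoint triples with one member from each class. Under \emph{cyclic preferences}, an agent in $A$ cares only about her partner in $B$, an agent in $B$ only about her partner in $C$, and an agent in $C$ only about her partner in $A$. We also treat the model in which every agent strictly ranks the triples she can join.

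Two matchings are compared by letting the agents vote, with indifferent agents abstaining. A \emph{popular} matching loses no such vote. If there is none, one looks for a matching with a small \emph{unpopularity factor}, which is the worst ratio between the votes for a rival and the votes for the matching itself. A matching with factor $k$ stays in place whenever a change needs more than a $k/(k+1)$ share of the votes cast. With $n$ agents per class, every Pareto optimal matching has factor less than $3n$. We know of no earlier sublinear guarantee in either 3D model.

\subsection{Related Work}

We begin with the known obstacles to existence, and then turn to the relaxations that have been used to get around them.

\subsubsection{Stability in 3 Dimensions}
Knuth~\cite{Knu76} asked whether the theory of stable marriage extends to three sides. For general preferences, stable matchings can fail to exist~\cite{Alk88} and deciding their existence is NP-complete~\cite{NH91}, although special preference structures are solvable~\cite{Dan03}. For cyclic preferences, Bir\'o and McDermid~\cite{BM10} proved hardness for strong stability, and for weak stability with incomplete lists. Lam and Plaxton~\cite{LP19} refuted the conjecture that complete cyclic lists guarantee a weakly stable matching. A computer-assisted counterexample with $n=7$ was reported recently~\cite{Ata26}.

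\subsubsection{Popularity in 3 Dimensions}
Lam and Plaxton remarked that none of the 3D models studied so far seems to allow a non-trivial generalization of the Gale--Shapley existence theorem, and they suggested looking at popularity. Cseh and Peters~\cite{CP21}, whose paper is our starting point, took this up for cyclic preferences. They showed that even strongly stable matchings can be unpopular, and that deciding the existence of a popular matching is NP-hard with incomplete lists. They also showed that complete instances with master lists in two classes have no popular matching once $n\ge5$. Hardness is the rule for other kinds of coalitions too~\cite{BB22,BG25}. Popular lotteries over outcomes always exist by the minimax theorem~\cite{BB22}, but our concern is with a single matching.

\subsubsection{Near-Popular Matchings}
McCutchen~\cite{McC08} introduced the unpopularity factor for house allocation, where its minimum can be linear in the number of agents; see also~\cite{HKMN11}. The result closest to ours is due to Huang and Kavitha~\cite{HK13}: every roommates instance with strict lists admits a matching with factor $O(\log n)$, and this is tight. Aziz, Cs\'aji, and Cseh~\cite{ACC23} count only the supporters of the rival. They show that every roommates instance has a matching to which no rival is preferred by more than five sixths of the agents.

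\subsubsection{Relaxations of Stability}
Aharoni and Fleiner~\cite{AF03} derived from Scarf's lemma that every hypergraph with strict preferences has a fractional stable matching. Rounding such solutions yields stable outcomes for slightly changed capacities~\cite{NV18,Csa25}. When the capacities are one, these outcomes may place an agent in several triples. Deleting agents to restore stability was studied by Tan~\cite{Tan90} for roommates. In three dimensions, Ostrovsky and Rosenbaum~\cite{OR14} studied the approximability of the largest partial matching that is stable among its own members. We need a stronger property, in which all unmatched agents of $B$ and $C$ may take part in blocking as well.

\section{Preliminaries}

This section fixes the two input models and the quantities that we bound.

\subsection{Input and Output Formats}

\subsubsection{Input and Notation}
An instance $\I$ consists of disjoint finite sets $A,B,C$, a set $E\subseteq A\times B\times C$ of \emph{acceptable triples}, and preferences. From now on, a triple means a member of $E$, and $E(x)$ is the set of triples containing agent $x$. We write $n\ge1$ for the size of the largest class, and call $\I$ \emph{balanced} if all classes have size $n$. Every instance is of one of the following two kinds.
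\begin{itemize}
\item In a \emph{strict instance}, $E$ is arbitrary and each agent $x$ has a strict linear order $\succ_x$ on $E(x)$.
\item In a \emph{cyclic instance}, the agents in $A$, $B$, and $C$ have strict lists over subsets of $B$, $C$, and $A$, respectively. In $(a,b,c)$, the \emph{successors} of $a$, $b$, and $c$ are $b$, $c$, and $a$. We have $(a,b,c)\in E$ if and only if each of the three agents lists her successor. An agent compares two triples by her successors in them.
\end{itemize}
A class of a cyclic instance has \emph{complete lists} if each of its members lists the entire next class.

\subsubsection{Matchings}
A \emph{matching} is a set of pairwise disjoint triples. Every agent prefers each triple containing her to being unmatched, and judges a matching by her own situation in it. When we delete an agent from an instance, we also delete her triples and leave all other preferences as they are.

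\subsection{Optimality Concepts}

\subsubsection{Stability}
A triple $t\notin M$ \emph{blocks} the matching $M$ if none of its agents prefers her situation in $M$ to $t$. A matching without blocking triples is \emph{stable}. In a strict instance, all three agents of a blocking triple improve, so this is the usual notion. In a cyclic instance, our blocking triples are the weakly blocking triples of~\cite{CP21}, and stability is what is called \emph{strong} stability there.

We call an agent \emph{of class $A$} \emph{restless} if she belongs to a triple that blocks $M$. The set of restless agents is denoted by $R(M)\subseteq A$.

\subsubsection{Unpopularity Factor}
Let $\phi(N,M)$ be the number of agents who prefer matching $N$ to matching $M$. The \emph{unpopularity factor} $u(M)$ is the least $k\ge0$ such that
\[
\phi(N,M)\le k\cdot\phi(M,N)\qquad\text{for all matchings }N,
\]
and it is infinite if there is no such $k$. Thus $M$ is popular exactly if $u(M)\le1$, and Pareto optimal exactly if $u(M)$ is finite.

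\subsection{Our Contribution}

In Section~\ref{sec:struct} we prove that every instance has a matching $M$ whose restless agents are all unmatched and number at most $|M|$. In particular, a stable matching exists after deleting at most half of class $A$.

In Section~\ref{sec:pop} we apply this theorem repeatedly to the agents left over. The resulting matching satisfies the upper bounds in Table~\ref{ta:results}. The logarithmic bound is our main result. It covers every cyclic instance with complete lists, including all those known to have no stable or no popular matching.

\begin{table}[tb]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}
\toprule
 & $u(M)$ & $\max_N\phi(N,M)$\\
\midrule
Cyclic, one class complete & $\le 3\log_2n+5$ (Thm.~\ref{th:log}) & $\le 5n/2$ (Thm.~\ref{th:56})\\
Cyclic or strict, arbitrary & $\le 9\sqrt n$ (Thm.~\ref{th:sqrt}) & $\le 5n/2$ (Thm.~\ref{th:56})\\
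\midrule
Worst case, from~\cite{CP21} & $\ge 2-6/(n+2)$ & $\ge 2n-2$\\
\bottomrule
\end{tabular}
\medskip
\caption{Guarantees for a suitably chosen matching $M$. In each of the first two rows, one matching meets both bounds. The lower bounds are discussed in Section~\ref{sec:master}.}
\label{ta:results}
\end{table}

In Section~\ref{sec:limits} we show that the fraction one half is optimal for strict instances, and that the structural theorem has no analogue with four classes. We do not know whether the upper bounds in the table are tight, or whether our matching can be found efficiently. These questions are taken up in Section~\ref{sec:open}.

Several ingredients of the proofs have precedents. Describing stable outcomes by cutoffs is standard~\cite{AL16}, as is obtaining fractional ones by a fixed-point method~\cite{AF03}. Bounding the number of undecided agents by the number of prices is familiar from approximate competitive equilibria~\cite{Sta69,Bud11}. Bounding an unpopularity factor by the number of rounds of a construction appears in~\cite{HKMN11,HK13}. The step that we believe to be new is to let an agent's demand drop to zero between two consecutive choices, so that she never mixes them. This reduces the rounding problem to a bipartite one, which can be solved exactly.

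\section{Structural Results}
\label{sec:struct}

We first observe that, as far as blocking is concerned, cyclic instances are a special case of strict ones.

\begin{lemma}\label{le:ties}
For every cyclic instance there is a strict instance with the same agents and triples, in which every matching has the same blocking triples.
\end{lemma}
\begin{proof}
If agent $x$ has the same successor $y$ in two different triples, then $y$ has different successors in them and ranks them strictly. Let $x$ break her tie by following $y$. This defines a lexicographic linear order on $E(x)$ that refines the preferences of $x$. Hence a triple that blocks $M$ in the strict instance also blocks it in the cyclic one.

Conversely, let $t$ block $M$ in the cyclic instance and let $x\in t$. We have to show that $x$ prefers $t$ after the ties are broken. This is clear unless $x$ has the same successor $y$ in $t$ and in her triple $t'\in M$. In that case $t'$ is also the triple of $y$ in $M$, and $y$ is not indifferent, since $t\ne t'$. As $t$ blocks $M$, agent $y$ prefers $t$, and $x$ follows her.
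\qed\end{proof}

The next proof uses two classical facts. By Brouwer's theorem, every continuous map from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point. By the integrality of the bipartite matching polytope~\cite[Chapter~18]{Sch03}, nonnegative edge weights on a bipartite multigraph that sum to at most $1$ at every vertex form a convex combination of incidence vectors of matchings.

\begin{theorem}\label{th:half}
Every strict or cyclic instance has a matching $M$ such that
\begin{enumerate}
\item[(i)] every restless agent is unmatched in $M$, and
\item[(ii)] $|R(M)|\le|M|$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{le:ties} we may assume that the instance is strict. We may also assume $E\neq\emptyset$, since otherwise the empty matching works.

\paragraph{Cutoffs and weights.}
For $v\in B\cup C$ let $d_v=|E(v)|$. For $t\in E(v)$ let $\pos_v(t)\in\{0,\dots,d_v-1\}$ be the number of triples that $v$ ranks \emph{below} $t$. A \emph{cutoff vector} is a point $\tau$ of the box $Q=\prod_{v\in B\cup C}[0,d_v]$. For a triple $t=(a,b,c)$, put
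\[
r_t(\tau)=\max\{\tau_b-\pos_b(t),\ \tau_c-\pos_c(t)\}.
\]
Informally, $b$ and $c$ both accept $t$ if $r_t\le0$, and one of them rejects it if $r_t\ge1$. Writing $\langle z\rangle=\min\{1,\max\{0,z\}\}$, we define the \emph{weight} of $t$ as
\[
w_t(\tau)=\bigl\langle 1-2r_t(\tau)\bigr\rangle\cdot\prod_{s\in E(a):\ s\succ_a t}\bigl\langle 2r_s(\tau)-1\bigr\rangle ,
\]
where an empty product is $1$. The weights are continuous in $\tau$, and
\begin{equation}\label{eq:support}
w_t>0\quad\Longleftrightarrow\quad r_t<\tfrac12\ \text{ and }\ r_s>\tfrac12\ \text{ for all } s\succ_a t .
\end{equation}
In particular, each agent of $A$ lies in at most one triple of positive weight.

\paragraph{The fixed point.}
For $v\in B\cup C$ let $\load_v(\tau)=\sum_{t\in E(v)}w_t(\tau)$. The map $F\colon Q\to Q$ given by
\[
F_v(\tau)=\min\bigl\{d_v,\ \max\{0,\ \tau_v+\load_v(\tau)-\tfrac12\}\bigr\}
\]
is continuous. Let $\tau$ be a fixed point of $F$. All quantities below are evaluated at this point. With $T=\{v\in B\cup C:\tau_v>0\}$, we claim that
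\begin{equation}\label{eq:load}
\load_v\le\tfrac12\ \text{ for all }v\in B\cup C,\qquad \load_v=\tfrac12\ \text{ for all }v\in T.
\end{equation}
Indeed, if $\load_v>\frac12$, then $F_v(\tau)=\tau_v$ forces $\tau_v=d_v$. But then $r_t\ge1$ for all $t\in E(v)$, so $\load_v=0$, a contradiction. If $\load_v<\frac12$, then $F_v(\tau)=\tau_v$ forces $\tau_v=0$. This proves~\eqref{eq:load}.

\paragraph{Rounding.}
Form a bipartite multigraph on $B\cup C$ with one edge $bc$ of weight $2w_t$ for each triple $t=(a,b,c)$ with $w_t>0$. By~\eqref{eq:load}, the weights sum to at most $1$ at every vertex and to exactly $1$ at every vertex of $T$. They are therefore a convex combination of matchings, and each matching with a positive coefficient covers all of $T$. Take one of these, and let $M$ be the corresponding set of triples. No two triples of positive weight share an agent of $A$, so $M$ is a matching of the instance. All its triples have positive weight, and since it covers $T\subseteq B\cup C$,
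\begin{equation}\label{eq:T}
|T|\le2|M|.
\end{equation}

\paragraph{Proof of (i).}
We first show that
\begin{equation}\label{eq:rejected}
\text{no triple $s$ with $r_s>\tfrac12$ blocks $M$.}
\end{equation}
Such a triple contains some $v\in B\cup C$ with $\tau_v>\pos_v(s)+\frac12$. Then $v\in T$, so $v$ lies in a triple $t\in M$. By~\eqref{eq:support} we have $r_t<\frac12$, and hence $\pos_v(t)>\tau_v-\frac12>\pos_v(s)$. So $v$ prefers $t$ to $s$, which proves~\eqref{eq:rejected}.

Now let $a\in A$ be matched in $t\in M$. A blocking triple $s$ containing $a$ would satisfy $s\succ_a t$, and thus $r_s>\frac12$ by~\eqref{eq:support}. This is excluded by~\eqref{eq:rejected}, so $a$ is not restless.

\paragraph{Proof of (ii).}
Call $a\in A$ \emph{undecided} if $0<r_t<1$ for some $t\in E(a)$. In that case, one of the two other agents $v$ of $t$ satisfies
\[
\pos_v(t)<\tau_v<\pos_v(t)+1 .
\]
This $v$ belongs to $T$. Moreover, $v$ determines $t$, as her unique triple in position $\lfloor\tau_v\rfloor$, and so $v$ determines $a$. Hence there are at most $|T|$ undecided agents.

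Suppose that $a\in A$ is not undecided, so each $t\in E(a)$ has $r_t\le0$ or $r_t\ge1$. If $a$ had a triple of the first kind, then her best such triple would have weight $1$, contradicting~\eqref{eq:load}. So $r_t\ge1$ for all $t\in E(a)$. Then $a$ is unmatched by~\eqref{eq:support} and not restless by~\eqref{eq:rejected}.

Consequently, all matched agents of $A$ and all restless agents are undecided. These two sets are disjoint by~(i). Together with~\eqref{eq:T}, this gives
\[
|M|+|R(M)|\le|T|\le2|M| ,
\]
and (ii) follows.
\qed\end{proof}

\begin{corollary}\label{co:delete}
From every strict or cyclic instance one can delete at most $|A|/2$ agents, all of them in $A$, so that the remaining instance has a stable matching.
\end{corollary}
\begin{proof}
Take $M$ from Theorem~\ref{th:half} and delete $R(M)$. This keeps all triples of $M$ and removes all blocking triples. Further, $2|R(M)|\le|R(M)|+|M|\le|A|$.
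\qed\end{proof}

\section{Near-Popularity Results}
\label{sec:pop}

The matching of Theorem~\ref{th:half} need not be maximal, and so its unpopularity factor may be infinite. In this section we complete it layer by layer and analyze the votes against the result.

\subsection{Layered Matchings}

Let $\I_1=\I$ be a strict or cyclic instance. For $j=1,2,\dots$, let $M_j$ be a matching of $\I_j$ as in Theorem~\ref{th:half}, and obtain $\I_{j+1}$ from $\I_j$ by deleting the agents matched in $M_j$. The restless agents stay in the instance. We call $M=\bigcup_j M_j$ a \emph{layered matching} of $\I$. By Theorem~\ref{th:half}, every instance has one.

The \emph{level} $\lambda(x)$ of an agent is $j$ if $x$ is matched in $M_j$, and $\infty$ if $x$ is unmatched in $M$. The level $\lambda(t)$ of a triple is the smallest level of its agents. So the triples of $\I_{j+1}$ are exactly those of level greater than $j$.

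\begin{lemma}\label{le:halving}
For every $j\ge0$, at most $\lfloor n/2^j\rfloor$ agents of $A$ lie in a triple of level greater than $j$. In particular, every triple has level at most $\lfloor\log_2n\rfloor+1$.
\end{lemma}
\begin{proof}
Let $n_i$ be the number of agents of $A$ who lie in a triple of $\I_i$, so $n_1\le n$. Let $R_i$ be the set of restless agents of $M_i$ in $\I_i$. A triple of $\I_{i+1}$ consists of agents unmatched in $M_i$, and therefore blocks $M_i$. Thus $n_{i+1}\le|R_i|$. By Theorem~\ref{th:half}, $2|R_i|\le|R_i|+|M_i|\le n_i$. It follows that $n_{j+1}\le n/2^j$.
\qed\end{proof}

In particular, layered matchings are maximal, and they are perfect in balanced instances with $E=A\times B\times C$. Next we locate their blocking triples. The second part of the following lemma is the only place where complete lists are needed.

\begin{lemma}\label{le:levels}
Let $t=(a,b,c)$ block a layered matching $M$.
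\begin{enumerate}
\item[(i)] We have $\lambda(a)>\lambda(t)$, and so $b$ or $c$ has level $\lambda(t)$.
\item[(ii)] If the instance is cyclic and $C$ has complete lists, then $\lambda(c)=\lambda(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j=\lambda(t)$, which is finite by Lemma~\ref{le:halving}. Then $t$ is a triple of $\I_j$, and each of its agents is either unmatched in $M_j$ or has the same triple in $M_j$ as in $M$. So $t$ blocks $M_j$ in $\I_j$. By Theorem~\ref{th:half}(i), $a$ is unmatched in $M_j$, which gives~(i).

For (ii), suppose that $\lambda(c)>j$. Then $b$ lies in a triple $(a',b,c')\in M_j$. Consider $t'=(a',b,c)$. Agent $a'$ lists $b$, agent $b$ lists $c$, and $c$ lists $a'$ because her list is complete. Hence $t'$ is a triple of $\I_j$, and $t'\notin M_j$ as $c$ is unmatched in $M_j$. None of its agents prefers $M_j$ to $t'$: agent $a'$ keeps her successor, $b$ has the same successor as in the blocking triple $t$, and $c$ is unmatched. So $t'$ blocks $M_j$ although $a'$ is matched in $M_j$. This contradicts Theorem~\ref{th:half}(i).
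\qed\end{proof}

We now compare a layered matching $M$ with an arbitrary matching $N$. An agent is a \emph{loser} if she prefers $M$ to $N$. For the rest of this section, we write
\begin{itemize}
\item $\ell=\phi(M,N)$ for the number of losers;
\item $\beta$ for the number of triples in $N$ that block $M$;
\item $\beta_j$ for the number of these that have level at most $j$, so that $\beta_0=0$;
\item $m_j=|(M_1\cup\dots\cup M_j)\setminus N|$ for the number of triples that $N$ breaks up in the first $j$ layers.
\end{itemize}

\begin{lemma}\label{le:count}
The following inequalities hold.
\begin{enumerate}
\item[(i)] $\phi(N,M)\le3\beta_j+2\ell+3\lfloor n/2^j\rfloor$ for all $j\ge0$.
\item[(ii)] $m_j\le\beta_{j-1}+\ell$ for all $j\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By definition, a triple of $N\setminus M$ either blocks $M$ or contains a loser. At most $\ell$ triples are of the second kind, and each of them has at most two agents who are not losers. Every agent who prefers $N$ lies in a triple of $N\setminus M$, so $\phi(N,M)\le3\beta+2\ell$. By Lemma~\ref{le:halving}, $N$ has at most $\lfloor n/2^j\rfloor$ triples of level greater than $j$. Thus $\beta\le\beta_j+\lfloor n/2^j\rfloor$, and (i) follows.

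For (ii), take a triple counted by $m_j$ and let $a$ be its agent in $A$. There are three possibilities.
\begin{itemize}
\item Agent $a$ lies in a triple of $N$ that blocks $M$. By Lemma~\ref{le:levels}(i), this triple has level less than $\lambda(a)\le j$. At most $\beta_{j-1}$ agents $a$ fall into this case.
\item Agent $a$ lies in a triple of $N$ that does not block $M$. This triple is not in $M$, because $a$'s triple in $M$ is not in $N$. So it contains a loser, to whom we charge~$a$.
\item Agent $a$ is unmatched in $N$. Then she is a loser, and we charge her to herself.
\end{itemize}
The triples of $N$ are disjoint and contain one agent of $A$ each, so no loser is charged twice. This proves~(ii).
\qed\end{proof}

\subsection{Cyclic Preferences with Complete Lists}

We are ready for the main result. The completeness assumption is placed on $C$, which is no restriction, since the names of the classes can be rotated.

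\begin{theorem}\label{th:log}
Every cyclic instance in which $C$ has complete lists admits a matching $M$ with
\[
u(M)\le3\log_2n+5 .
\]
More precisely, for every layered matching $M$ of such an instance, every matching $N$, and every integer $j\ge0$,
\begin{equation}\label{eq:tradeoff}
\phi(N,M)\le(3j+2)\,\phi(M,N)+3\lfloor n/2^j\rfloor .
\end{equation}
\end{theorem}
\begin{proof}
Let $j\ge1$ and let $t=(a,b,c)$ be counted by $\beta_j$. By Lemma~\ref{le:levels}(ii), $c$ lies in a triple of $M_1\cup\dots\cup M_j$. That triple is not in $N$, because $N$ covers $c$ by $t\notin M$. Different triples $t$ have different agents $c$ and so lead to different triples of $M$. Therefore $\beta_j\le m_j$, and Lemma~\ref{le:count}(ii) gives
\[
\beta_j\le\beta_{j-1}+\ell .
\]
Hence $\beta_j\le j\ell$ for all $j\ge0$, and Lemma~\ref{le:count}(i) yields~\eqref{eq:tradeoff}. For $j=\lfloor\log_2n\rfloor+1$ the last term of~\eqref{eq:tradeoff} vanishes, which proves the bound on $u(M)$.
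\qed\end{proof}

Inequality~\eqref{eq:tradeoff} also shows that a rival backed by a constant fraction of the agents wins by at most a constant ratio.

\begin{corollary}
In the setting of Theorem~\ref{th:log}, let $M$ be layered and $0<\varepsilon\le1$. Every matching $N$ with $\phi(N,M)\ge\varepsilon n$ satisfies
\[
\phi(N,M)\le\bigl(6\lceil\log_2(6/\varepsilon)\rceil+4\bigr)\,\phi(M,N).
\]
\end{corollary}
\begin{proof}
For $j=\lceil\log_2(6/\varepsilon)\rceil$, the last term of~\eqref{eq:tradeoff} is at most $\varepsilon n/2\le\phi(N,M)/2$.
\qed\end{proof}

Theorem~\ref{th:log} remains true if each agent uses an arbitrary private rule to vote between two different triples with the same successor, as in the lexicographically cyclic model of~\cite{BGJK04}. Indeed, Lemma~\ref{le:count}(i) already counts every agent who changes her triple and is not a loser as a supporter of $N$, and all losers still vote for $M$.

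\subsection{Incomplete Lists and General Preferences}

Without part (ii) of Lemma~\ref{le:levels}, a broken triple can serve two blocking triples, one through its agent in $B$ and one through its agent in $C$. The argument still gives a sublinear bound.

\begin{theorem}\label{th:sqrt}
In every strict or cyclic instance, every layered matching $M$ satisfies $u(M)\le9\sqrt n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:levels}(i), every triple counted by $\beta_j$ contains an agent of $B\cup C$ of level at most $j$. As before, her triple in $M$ is counted by $m_j$. Each triple has two agents in $B\cup C$, so $\beta_j\le2m_j\le2\beta_{j-1}+2\ell$. By induction, $\beta_j\le(2^{j+1}-2)\ell$. Lemma~\ref{le:count}(i) now gives
\[
\phi(N,M)\le6\cdot2^j\ell+3\lfloor n/2^j\rfloor\qquad\text{for all }j\ge0 .
\]
If $\ell=0$, a large $j$ shows that $\phi(N,M)=0$. If $\ell\ge1$, choose $j\ge0$ such that $2^j=z\sqrt n$ with $\frac12\le z\le1$. On this interval $6z+3/z\le9$, and therefore $\phi(N,M)\le(6z+3/z)\sqrt n\,\ell\le9\sqrt n\,\ell$.
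\qed\end{proof}

\subsection{Supermajorities of All Agents}

Many voting rules require a fixed share of the whole electorate to support a change. For such rules, a share that is independent of $n$ protects our matching.

\begin{theorem}\label{th:56}
In every strict or cyclic instance, every layered matching $M$ satisfies $\phi(N,M)\le5n/2$ for all matchings $N$. In a balanced instance, no matching is thus preferred to $M$ by more than five sixths of the agents.
\end{theorem}
\begin{proof}
Since $M_1\subseteq M$, a triple that blocks $M$ also blocks $M_1$ and contains an agent of $R(M_1)$. Hence $\beta\le|R(M_1)|\le n/2$, as in Corollary~\ref{co:delete}. A triple of $N$ whose three agents all prefer $N$ blocks $M$. So $\phi(N,M)\le2|N|+\beta\le5n/2$.
\qed\end{proof}

\section{Limits of the Guarantees}
\label{sec:limits}

Here we collect three simple constructions that show which parts of the statements cannot be strengthened.

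\subsection{Tightness of the Structural Theorem}

We use the familiar obstruction of three triples that beat each other cyclically, in the spirit of the early counterexamples~\cite{Alk88,NH91}. A \emph{gadget} has six agents and the three \emph{special} triples
\[
t_1=(a_1,b_1,c_2),\qquad t_2=(a_1,b_2,c_1),\qquad t_3=(a_2,b_1,c_1),
\]
with $t_2\succ_{a_1}t_1$, $t_3\succ_{c_1}t_2$, and $t_1\succ_{b_1}t_3$. With indices modulo $3$, the triples $t_i$ and $t_{i+1}$ share exactly one agent, and she prefers $t_{i+1}$.

\begin{proposition}
For every even $n$ there is a balanced strict instance with $E=A\times B\times C$ in which no stable matching exists after deleting any set of fewer than $n/2$ agents, from whichever classes.
\end{proposition}
\begin{proof}
Take $n/2$ disjoint gadgets, make all triples acceptable, and let every agent rank her special triples above all her other triples. After fewer than $n/2$ deletions, some gadget is intact. A matching contains at most one of its special triples. If it contains none, then $t_1$ blocks. If it contains $t_i$, then $t_{i+1}$ blocks, since the shared agent prefers it and its other two agents hold no special triple.
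\qed\end{proof}

So the fraction one half in Corollary~\ref{co:delete} is optimal for strict instances, and allowing deletions in all three classes would not improve it.

\subsection{Four Classes}

Our rounding step relies on having exactly two classes besides the one from which we delete. The next statement, for which the definitions are extended to quadruples in the obvious way, shows that this restriction is necessary.

\begin{proposition}
For every $n\ge2$ there is a strict instance with four classes, one of which is a class $D$ of size $n$, with the following property. If only agents of $D$ are deleted and at least two of them remain, then there is no stable matching.
\end{proposition}
\begin{proof}
Let $A,B,C$ form a single gadget, and let the acceptable quadruples be $(t_i,d)$ for $i\in\{1,2,3\}$ and $d\in D$. The agents of the gadget rank quadruples primarily by $t_i$, as above. All other comparisons are arbitrary. Any two quadruples intersect, and the empty matching is not stable. The matching $\{(t_i,d)\}$ is blocked by $(t_{i+1},d')$ for every remaining $d'\ne d$.
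\qed\end{proof}

\subsection{Master Lists}
\label{sec:master}

The lower bounds in Table~\ref{ta:results} come from the shifting argument of Cseh and Peters~\cite[Section~5.2]{CP21}, which we recall. Take a balanced cyclic instance with $n\ge2$ and complete lists, in which all agents of $A$ have the list $b_1,\dots,b_n$ and all agents of $B$ have the list $c_1,\dots,c_n$, best first. Given a matching $M$, extend it to a perfect matching. Then give the agent whose successor is $b_i$ the new successor $b_{i-1}$, and the agent whose successor is $c_i$ the new successor $c_{i-1}$, with indices modulo $n$. These two bijections determine a perfect matching $N$, which at least $2n-2$ agents of $A\cup B$ prefer to $M$. Therefore
\[
\phi(N,M)\ge2n-2\qquad\text{and}\qquad u(M)\ge\frac{2n-2}{n+2}=2-\frac{6}{n+2}.
\]
The same bounds hold in every strict instance obtained by breaking the ties.

The example also shows that Theorem~\ref{th:log} needs the votes of all three classes. Suppose that class $C$ does not vote, as in the $A\cup B$-popularity of~\cite{CP21}, or that its agents are indifferent between all partners. Then at most two agents oppose $N$, and every matching has unpopularity factor at least $n-1$.

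\section{Open Problems}
\label{sec:open}

We close with three questions. The first is the true order of the least unpopularity factor under complete cyclic preferences. Its worst case lies between $2-o(1)$ and $3\log_2n+5$. The roommates lower bound of~\cite{HK13} is built from nested odd sets of agents, and we have not found a counterpart with three classes. A constant upper bound is therefore not ruled out. Similarly, the best asymptotic share in Theorem~\ref{th:56} lies between $2/3$ and $5/6$.

The second question is whether a logarithmic bound holds for incomplete lists and for strict instances. Our analysis loses a factor of two in each layer there, and avoiding this seems to require more control over the layers than Theorem~\ref{th:half} provides.

The third question is algorithmic. Given $M_1,M_2,\dots$, one can check in polynomial time that they form a layered matching, so our guarantees come with short certificates. Finding the layers, however, involves a Brouwer fixed point. Can a matching with logarithmic unpopularity factor be computed in polynomial time for complete cyclic preferences?

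\end{document}
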